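# A Short Proof of Bounded Regret for Global Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Global Multi-armed Bandit (GMAB), the mean of every arm is a known function of one unknown parameter. The main theorem of Atan, Tekin and van der Schaar states that, under Hölder conditions, the regret of a greedy policy passes through a sublinear and a logarithmic regime and then stays bounded. We give a short, self-contained proof. The policy weights each arm by its number of plays, and this weight cancels the random denominator of the arm's sample mean. What remains is a maximum of $2^K$ martingales, and one tail bound for it yields all three regimes. We keep the policy, the assumptions and the thresholds, and we remove a factor $K$ from the bounds in the last two regimes. The proof also avoids two steps of the original argument that are invalid as written. The other four theorems of the original paper follow from the same tail bound.

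## 1 Introduction

This paper revisits the GMAB problem of Atan, Tekin and van der Schaar [1]. There are $K$ arms, and arm $k$ has mean $\mu_k(\theta_*)$, where $\mu_k$ is known and invertible and $\theta_*$ is unknown. The greedy policy of [1] turns each sample mean into an estimate of $\theta_*$ and averages these estimates in proportion to the numbers of plays. It then plays an arm that is best for the average. The main result of [1], its Theorem 3, bounds the regret of this policy in three regimes and concludes that the regret is finite.

The difficulty is that the numbers of plays depend on the rewards. The proof in [1] treats the arms one at a time. It uses four lemmas and two concentration arguments, one for the first regime and one for the other two. Each argument conditions on the numbers of plays and then optimizes over their possible values.

We add up the errors of the arms before taking any probability. Let $N_k(t)$ and $\hat X_{k,t}$ be the number of plays and the sample mean of arm $k$. Let $I_s$ be the arm played at time $s$, and let $\xi_s$ be the noise in its reward. Then

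$$\sum_{k=1}^K N_k(t)\,\bigl|\hat X_{k,t}-\mu_k(\theta_*)\bigr|=\max_{\sigma\in\{-1,1\}^K}\ \sum_{s=1}^t\sigma_{I_s}\xi_s .$$

The left side controls the regret. Each sum on the right is a martingale with exactly $t$ terms, so the numbers of plays need no further attention.

Our contributions are the following.

- We prove the three-regime theorem from one deterministic lemma and one tail bound. There is no conditioning on the numbers of plays, no union bound over their values and no optimization over them. Beyond elementary probability, we use only Hoeffding's lemma.
- We improve the bounds in the second and third regimes from $1+2K\log(T/C_1)$ and $K\pi^2/3$ to $1+2\log(T/C_1)$ and $\pi^2/3$.
- We identify two gaps in the original argument, neither of which arises here.
- We recover the parameter-free, almost-sure and Bayesian results of [1] in a few lines each. The Bayesian rate improves when the Hölder exponent $\gamma_2$ of the reward functions is below one.

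Our theorems are numbered to match those of [1].

### 1.1 Related Work

We use the classification of [1], which sorts bandit models by what one arm reveals about the others. In *non-informative* models it reveals nothing, and logarithmic regret is unavoidable [3].

In *group-informative* models an arm is informative about its own group. The closest such work is by Wang, Zhou and Shen [4]. For a single group they state a bound given by the same geometric series that yields our Corollary 1. Their policy is different, since it estimates the parameter from the most played arm alone.

Among *globally informative* models, Mersereau, Rusmevichientong and Tsitsiklis [5] treated linear reward functions, and [1] introduced the Hölder model. The journal version [2] of [1] states the three-regime theorem with larger thresholds, in which $K^{2/\gamma_1}$ replaces $K$. We prove the version with the smaller thresholds. Shen, Zhou, Tekin and van der Schaar [6] extend the model to certain non-monotone reward functions. For general reward structures, Lattimore and Munos [7] give conditions under which an optimistic policy has bounded regret, and they handle the numbers of plays by a union bound over their values. Slivkins, Xu and Zuo [8] characterize when a least-squares greedy policy succeeds, with logarithmic regret bounds. Neither [7] nor [8] analyzes the policy of [1].

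Our tools are classical. Writing an $\ell_1$ norm as a maximum over signs and taking a union bound is the device behind the Bretagnolle–Huber–Carol inequality for multinomial vectors [9, Proposition A.6.6] and the inequality of Weissman et al. [10]. The martingale estimate is that of Hoeffding [11] and Azuma [12]. Our Lemma 1 reproves the deterministic estimates of [1, Lemmas 1–3], with one added use of concavity. Our contribution is the observation that the weights of the greedy policy allow the sign device to replace the arm-by-arm analysis.

## 2 Global Multi-Armed Bandits

### 2.1 Problem Formulation

The arms are $1,\dots,K$, and the unknown parameter is $\theta_*\in\Theta\subseteq\mathbb R$. The learner knows the functions $\mu_k:\Theta\to[0,1]$. At time $t$ it chooses an arm $I_t$ and observes a fresh sample $X_{I_t,t}\in[0,1]$ from a distribution with mean $\mu_{I_t}(\theta_*)$.

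Let $\mathcal H_t$ be the $\sigma$-algebra generated by $I_1,\dots,I_t$ and the rewards observed before time $t$. Apart from boundedness, the only property of the rewards that we use is

$$E[\xi_t\mid\mathcal H_t]=0,\qquad\text{where }\ \xi_t:=X_{I_t,t}-\mu_{I_t}(\theta_*).\tag{1}$$

**Assumption 1** ([1]). There are $D_1,D_2>0$ and $\gamma_1,\gamma_2\in(0,1]$ such that, for every arm $k$:

(i) $\mu_k$ has an inverse $\mu_k^{-1}:[0,1]\to\Theta$, in the sense that $\mu_k^{-1}(\mu_k(\theta))=\theta$ for all $\theta\in\Theta$;

(ii) $|\mu_k^{-1}(y)-\mu_k^{-1}(y')|\le D_1|y-y'|^{\gamma_1}$ for all $y,y'\in[0,1]$;

(iii) $|\mu_k(\theta)-\mu_k(\theta')|\le D_2|\theta-\theta'|^{\gamma_2}$ for all $\theta,\theta'\in\Theta$.

By (i) and (ii), $\Theta$ is a continuous image of $[0,1]$ and hence an interval. The function $\mu_k$ need not be onto. If its inverse is given only on a closed subinterval of $[0,1]$, as in [2], one first clips $y$ to that subinterval, which preserves (ii).

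Let $k^*(\theta):=\arg\max_k\mu_k(\theta)$, which may contain several arms. The one-step regret and the cumulative regret are

$$r_t:=\max_k\mu_k(\theta_*)-\mu_{I_t}(\theta_*)\in[0,1],\qquad \mathrm{Reg}(\theta_*,T):=\sum_{t=1}^T r_t .$$

### 2.2 Greedy Policy

Let $N_k(t)$ count the plays of arm $k$ at times $1,\dots,t$. Let $\hat X_{k,t}$ be the average of the resulting rewards, or $0$ if there are none. The policy of [1] chooses $I_1$ uniformly at random. For $t\ge1$ it sets

$$w_k(t):=\frac{N_k(t)}t,\qquad \hat\theta_t:=\sum_{k=1}^K w_k(t)\,\mu_k^{-1}(\hat X_{k,t})\in\Theta,$$

and plays some $I_{t+1}\in k^*(\hat\theta_t)$. Ties may be broken by any rule that does not look at future rewards.

## 3 Regret Analysis for the Greedy Policy

Assumption 1 is in force from here on. The theorems are proved in Section 6 and the two lemmas in Section 7.

### 3.1 Preliminaries

**Definition 1** ([1]). Let $\Theta_k:=\{\theta\in\Theta:k\in k^*(\theta)\}$ and $\Theta^{\rm sub}:=\bigcup_{k\notin k^*(\theta_*)}\Theta_k$. The *suboptimality distance* $\Delta_*$ is the distance from $\theta_*$ to $\Theta^{\rm sub}$, or $1$ if this set is empty.

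We abbreviate

$$\gamma:=\gamma_1\gamma_2,\qquad L:=2D_2D_1^{\gamma_2},\qquad \varepsilon:=(\Delta_*/D_1)^{1/\gamma_1}.$$

The analysis follows a single random variable, the weighted error

$$W_t:=\sum_{k=1}^K w_k(t)\,\bigl|\hat X_{k,t}-\mu_k(\theta_*)\bigr| .$$

The first lemma says that $W_t$ controls the regret of the next step.

**Lemma 1.** *We have $\Delta_*>0$. For every $t\ge1$, the greedy policy satisfies $r_{t+1}\le LW_t^{\gamma}$, and $r_{t+1}=0$ whenever $W_t<\varepsilon$.*

The second says that $W_t$ obeys the Hoeffding bound for an average of $t/K$ independent samples, however the arms are chosen.

**Lemma 2.** *For every policy, every $t\ge1$ and every $x>0$,*

$$\Pr(W_t\ge x)\le 2e^{-2tx^2/K}.$$

*Consequently $E[W_t^2]\le K/t$.*

### 3.2 Parameter-Free Regret Analysis

The second moment of $W_t$ gives two bounds that do not involve $\theta_*$.

**Theorem 1.** *For every $t\ge1$, $\ E[r_{t+1}]\le L(K/t)^{\gamma/2}$.*

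**Theorem 2.** *For every $T\ge1$, $\ E[\mathrm{Reg}(\theta_*,T)]\le1+2LK^{\gamma/2}T^{1-\gamma/2}$.*

### 3.3 Parameter-Dependent Regret Analysis

**Definition 2.** Put

$$a:=\frac{K}{2\varepsilon^2}=\frac{D_1^{2/\gamma_1}K}{2\Delta_*^{2/\gamma_1}} .$$

Let $C_1$ be the least positive integer from which on $t\ge a\log t$ holds. Let $C_2$ be the least positive integer from which on $t\ge2a\log t$ holds.

These are the thresholds of [1]. The wording there asks for the least integer solution, which read literally is always $t=1$. That is not the intended meaning, since [1] states that $C_1\to\infty$ as $\Delta_*\to0$. Section 7.3 shows that the theorem would be false under the literal reading, and that our bounds also hold if one takes the least solution $t\ge2$.

Write $R(T_1,T_2):=\sum_{t=T_1+1}^{T_2}E[r_t]$ for the expected regret accumulated between two times. The main theorem is the following.

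**Theorem 3.** *The regret of the greedy policy satisfies*

(i) *$R(0,T)\le1+2LK^{\gamma/2}T^{1-\gamma/2}$ for all $T\ge1$;*

(ii) *$R(C_1,T)\le1+2\log(T/C_1)$ for all $T\ge C_1$;*

(iii) *$R(C_2,T)\le\pi^2/3$ for all $T\ge C_2$.*

This contains [1, Theorem 3], whose bounds are $O(T^{1-\gamma/2})$ for $T\le C_1$, then $1+2K\log(T/C_1)$ for $C_1\le T\le C_2$, and $K\pi^2/3$ for $T\ge C_2$. The proof also gives a bound without thresholds, and almost-sure convergence.

**Corollary 1.** *For all $T$, $\ E[\mathrm{Reg}(\theta_*,T)]\le1+K(D_1/\Delta_*)^{2/\gamma_1}$.*

**Theorem 4.** *With probability one, $I_t\in k^*(\theta_*)$ for all large $t$. In particular, $\lim_{T\to\infty}\mathrm{Reg}(\theta_*,T)$ is almost surely finite.*

The rest of this subsection describes the two gaps in the original proof and is not needed for ours. The first is that [1] bounds $\sum_k e^{-cN_k(t)}$ from above by $Ke^{-ct/K}$, taking equal allocation as the worst case. By convexity, equal allocation minimizes this sum. The second is that [1] applies Hoeffding's inequality conditionally on $(N_1(t),\dots,N_K(t))$. The resulting inequality can fail for the greedy policy itself.

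**Counter Example.** Take $\Theta=[0,1]$, $\mu_1(\theta)=\theta$, $\mu_2(\theta)=1-\theta$, Bernoulli rewards and $\theta_*=1/8$. Let $t\ge6$. The event $\{N_1(t)=t\}$ has positive probability. On it we have $\hat X_{1,t-1}=\hat\theta_{t-1}\ge1/2$, so $\hat X_{1,t}\ge(t-1)/(2t)>3/8$. Given this event, $|\hat X_{1,t}-\mu_1(\theta_*)|>1/4$ therefore has probability one. The conditional Hoeffding bound would give at most $2e^{-t/8}<1$.

## 4 Bayesian Risk Analysis of the Greedy Policy

Now let $\theta_*$ be drawn from a prior, and let $\mathrm{Risk}(T)$ be the expectation of $\mathrm{Reg}(\theta_*,T)$ over both the prior and the run of the policy.

**Assumption 2** ([1]). Under the prior, $\Delta_*$ has a density bounded by $B$.

**Theorem 5.** *Let $\beta:=\gamma_1(1+\gamma_2)/2$. Under Assumptions 1 and 2,*

$$\mathrm{Risk}(T)\le1+\sqrt2\,LBD_1K^{\beta}\sum_{t=1}^{T-1}t^{-\beta}.$$

*Hence $\mathrm{Risk}(T)=O(\log T)$ if $\gamma=1$, and $\mathrm{Risk}(T)=O(T^{1-\beta})$ if $\gamma<1$.*

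The rates in [1] are $O(\log T)$ and $O(T^{1-\gamma})$. Both follow because $\beta\ge\gamma$, and this inequality is strict when $\gamma_2<1$.

## 5 Conclusion

The regret of the greedy policy is controlled by the weighted error $W_t$, and $tW_t$ is a maximum of martingales of fixed length. One tail bound therefore gives all five theorems of [1], with no need to know how the policy divides its plays among the arms.

## 6 Proofs

### 6.1 Proof of Theorems 1 and 2

By Lemma 1, Jensen's inequality and Lemma 2,

$$E[r_{t+1}]\le L\,E[W_t^\gamma]\le L\,\bigl(E[W_t^2]\bigr)^{\gamma/2}\le L(K/t)^{\gamma/2}.$$

Now sum over $t$, using $r_1\le1$ and $\sum_{t=1}^{T-1}t^{-\gamma/2}\le\int_0^Tu^{-\gamma/2}\,du\le2T^{1-\gamma/2}$. ∎

### 6.2 Proof of Theorem 3

Part (i) is Theorem 2. By Lemmas 1 and 2, for every $t\ge1$,

$$E[r_{t+1}]\le\Pr\bigl(I_{t+1}\notin k^*(\theta_*)\bigr)\le\Pr(W_t\ge\varepsilon)\le2e^{-t/a}.\tag{2}$$

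The right side is at most $2/t$ for $t\ge C_1$, and at most $2/t^2$ for $t\ge C_2$. Bounding the first term of $R(C_1,T)$ by $1$, we obtain

$$R(C_1,T)\le1+\sum_{t=C_1+1}^{T-1}\frac2t\le1+2\log\frac T{C_1},\qquad R(C_2,T)\le\sum_{t=1}^{\infty}\frac2{t^2}=\frac{\pi^2}3 .\qquad∎$$

### 6.3 Proof of Corollary 1 and Theorem 4

We have $\sum_{t\ge1}2e^{-t/a}\le2a=K(D_1/\Delta_*)^{2/\gamma_1}$. With (2) and $r_1\le 1$, this gives Corollary 1. With (2) and the Borel–Cantelli lemma, it gives Theorem 4. ∎

### 6.4 Proof of Theorem 5

Lemma 1 gives $r_{t+1}\le LW_t^\gamma\,\mathbf 1\{W_t\ge\varepsilon\}$. For fixed $\theta_*$, Jensen's inequality and Lemma 2 give $E[W_t^{2\gamma}]\le(K/t)^\gamma$. By the Cauchy–Schwarz inequality and Lemma 2 again,

$$E[r_{t+1}\mid\theta_*]\le\sqrt2\,L\,(K/t)^{\gamma/2}\exp\Bigl(-\frac tK\,(\Delta_*/D_1)^{2/\gamma_1}\Bigr).$$

By Assumption 2 and the substitution $\Delta_*=D_1(K/t)^{\gamma_1/2}u$, the prior mean of the exponential factor is at most

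$$BD_1(K/t)^{\gamma_1/2}\int_0^\infty e^{-u^{2/\gamma_1}}\,du .$$

The integral equals $\Gamma(1+\gamma_1/2)\le1$. Since $\beta=(\gamma+\gamma_1)/2$, summing over $t$ and adding $r_1\le1$ gives the bound. The rates follow because $\beta=1$ when $\gamma=1$, and $\beta<1$ otherwise. ∎

## 7 Appendix

### 7.1 Proof of Lemma 1

The weights sum to one, and $\theta_*=\mu_k^{-1}(\mu_k(\theta_*))$ for every $k$. Assumption 1(ii) and the concavity of $u\mapsto u^{\gamma_1}$ therefore give

$$|\hat\theta_t-\theta_*|\le D_1\sum_{k=1}^Kw_k(t)\,\bigl|\hat X_{k,t}-\mu_k(\theta_*)\bigr|^{\gamma_1}\le D_1W_t^{\gamma_1}.\tag{3}$$

Fix $j\in k^*(\theta_*)$. If $\theta\in\Theta_k$, then $\mu_k(\theta)\ge\mu_j(\theta)$, so Assumption 1(iii) gives

$$\mu_j(\theta_*)-\mu_k(\theta_*)\le\bigl[\mu_j(\theta_*)-\mu_j(\theta)\bigr]+\bigl[\mu_k(\theta)-\mu_k(\theta_*)\bigr]\le2D_2|\theta-\theta_*|^{\gamma_2}.\tag{4}$$

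For each of the finitely many $k\notin k^*(\theta_*)$, the left side is a positive constant. Hence $\Delta_*>0$.

The greedy rule means that $\hat\theta_t\in\Theta_{I_{t+1}}$, so (4) and (3) give $r_{t+1}\le LW_t^\gamma$. If $W_t<\varepsilon$, then (3) gives $|\hat\theta_t-\theta_*|<\Delta_*$. Thus $\hat\theta_t\notin\Theta^{\rm sub}$, and $I_{t+1}$ is optimal. ∎

### 7.2 Proof of Lemma 2

We use Hoeffding's lemma [11]: if $Z$ has mean zero and lies in an interval of length one, then $E[e^{\lambda Z}]\le e^{\lambda^2/8}$ for all real $\lambda$.

For $\sigma\in\{-1,1\}^K$, put $M_t^\sigma:=\sum_{s=1}^t\sigma_{I_s}\xi_s$. For every arm, played or not, we have $N_k(t)(\hat X_{k,t}-\mu_k(\theta_*))=\sum_{s\le t:\,I_s=k}\xi_s$. Hence

$$tW_t=\sum_{k=1}^K\Bigl|\sum_{s\le t:\,I_s=k}\xi_s\Bigr|=\max_\sigma M_t^\sigma.\tag{5}$$

Fix $\sigma$. Both $M_{s-1}^\sigma$ and $I_s$ are $\mathcal H_s$-measurable. Given $\mathcal H_s$, the increment $\sigma_{I_s}\xi_s$ lies in an interval of length one and has mean zero by (1). Hoeffding's lemma gives

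$$E[e^{\lambda M_s^\sigma}]\le e^{\lambda^2/8}\,E[e^{\lambda M_{s-1}^\sigma}],\qquad\text{so}\qquad E[e^{\lambda M_t^\sigma}]\le e^{t\lambda^2/8}.$$

Markov's inequality with $\lambda=4x$ yields $\Pr(M_t^\sigma\ge tx)\le e^{-2tx^2}$.

By (5) and a union bound over $\sigma$, the probability $p:=\Pr(W_t\ge x)$ is at most $2^Ke^{-2tx^2}$. Since $p\le1$,

$$p\le p^{1/K}\le2e^{-2tx^2/K}.$$

Finally, $E[W_t^2]=\int_0^\infty\Pr(W_t\ge\sqrt u)\,du\le\int_0^\infty2e^{-2tu/K}\,du=K/t$. ∎

### 7.3 Other Readings of the Thresholds

This subsection concerns only the wording of Definition 2.

*The least solution $t\ge2$.* The function $t/\log t$ increases for $t\ge3$ and takes the same value at $2$ and $4$. So if $\tau\ge2$ solves either inequality of Definition 2, then so does every integer $t\ge\tau$, except possibly $t=3$ when $\tau=2$. This exception does not affect Section 6.2. Part (ii) only needs each term with $t>C_1$ to be at most $2\log(t/(t-1))$, and $C_1=2$ gives $2e^{-3/a}\le2^{-1/2}<2\log(3/2)$. In part (iii) the exceptional term is at most $1$, and it is covered by the unused term $t=1$ of the series. Theorem 3 therefore holds unchanged.

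*The literal reading $C_1=C_2=1$.* Part (iii) of [1, Theorem 3] would then bound the total expected regret by $1+K\pi^2/3$ on every instance, which is false. Take the two arms of the Counter Example with $\theta_*=1/2+\Delta$. Record the reward when arm 1 is played, and one minus the reward when arm 2 is played. The records are independent Bernoulli$(\theta_*)$ variables, and $\hat\theta_t$ is their average. By the Berry–Esseen theorem, there is an absolute constant $c>0$ such that $\Pr(\hat\theta_t<1/2)\ge c$ for all sufficiently small $\Delta>0$ and all $\Delta^{-2}\le t\le2\Delta^{-2}$. Each such event costs $2\Delta$ at the next step. The total expected regret is thus at least $2c\Delta(\Delta^{-2}-1)$, which is unbounded as $\Delta\to0$.
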